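# Cost Sharing Security Information with Arbitrary Delay Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Yang and Babar fund a piece of security information by delaying its release to those who do not pay. They assume that an agent's loss is linear in her delay. We allow each of $n$ agents an arbitrary private, continuous, non-decreasing delay cost, bounded by a known fraction $h$ of the cost of the information. Our benchmark is the earliest release date at which some menu of dates and prices, chosen with knowledge of all types, raises $\lambda$ times that cost.

When $\sqrt h(\ln^2(2/h)+\sqrt{\ln n})$ is below an absolute constant, we achieve $\lambda=1+O(\sqrt h(\ln^2(2/h)+\sqrt{\ln n}))$. The mechanism is prior-free, and it is strategy-proof and individually rational in expectation. Its payments are nonnegative and cover the cost exactly. It meets the benchmark with certainty whenever a flat fee could raise $\lambda$ times the cost over the whole life cycle. The exponent of $h$ is optimal: for small $h$, $n\ge18/h$ and $\lambda\le1+\sqrt h/150$, no mechanism is within any finite factor of the benchmark. We do not claim computational efficiency.

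**Keywords:** Mechanism design · Cost sharing · Release delay · Multi-dimensional types

## 1 Introduction

A non-profit vulnerability broker wants to buy a bug, recover exactly its cost, and protect all members as early as possible. Guo, Yang and Babar [11] proposed to collect the money by making non-paying members wait. They motivate the problem with agents who simply prefer earlier information. Their analysis, however, assumes that agent $i$ loses $v_it$ by waiting until time $t$.

Security losses need not look like this. One member is exposed immediately, another only after a product launch, and a third can act only during a maintenance window. If the shape of the loss is private, a type is a function, and Myerson's characterization no longer applies. A single premium price can then be arbitrarily worse than a menu of release dates (Example 1).

We show that a large community loses almost nothing by not knowing these shapes. Normalize the cost of the bug to $1$, and suppose nobody values it above $h$. Let $D_\lambda$ be the earliest deadline at which some menu raises $\lambda$. As in [11], the benchmark buys only when ordinary cost sharing would, so we put $D_\lambda=1$ if no flat fee raises $\lambda$ over the life cycle. Incentives are evaluated in expectation over the mechanism's coins.

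- **Main result (Theorem 2).** Suppose $C\sqrt h(\ln^2(2/h)+\sqrt{\ln n})\le\varepsilon\le1/50$, where $C$ is an absolute constant. There is a strategy-proof, individually rational, exactly budget balanced mechanism with nonnegative payments whose maximum delay never exceeds $D_{1+17\varepsilon}$.
- **With a rebate (Theorem 1).** If one agent may be paid the surplus, then $\lambda=1+O(\sqrt h\ln^2(2/h))$ is achievable for all $h\le1$ and all $n$.
- **Limits (Theorem 3).** For small $h$ and $n\ge18/h$, a margin $\lambda-1$ of order $\sqrt h$ is necessary for any finite competitive ratio. If the benchmark may also sell lotteries, a constant margin is necessary.

The main obstacle is exact budget balance. A menu learned from the reports raises an amount that depends on every report, and rescaling the bills destroys strategy-proofness. We therefore design the payments first, so that they sum to $1$ by construction. We then find release times that make those payments truthful, using two operations on menus: giving an agent a voucher, and letting her settle her bill by waiting.

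## 2 Related Research

Guo, Yang and Babar [11] gave a mechanism for linear costs that is $4$-competitive in maximum delay, under two assumptions on the type profile. The extended study by Guo, Goel, Wang, Yang and Babar [10] adds asymptotic results for a known prior. It also uses linear costs, and it explicitly requires nonnegative payments. Both papers build on Moulin's serial cost sharing [12]. From [10] we borrow the principle that an agent gets free time only if the others can fund the bug without her.

Learning an offer from one random half of the agents and making it to the other half is due to Goldberg et al. [9]. Balcan, Blum, Hartline and Mansour [1] extended this to general classes of offers, with losses that depend on the complexity of the class. Stabilizing choices by a small uniform discount is a standard argument, usually credited to Nisan (see [1,3]).

Menus of dates are an instance of pricing ordered items, which includes the FedEx problem [8]. Chawla, Rezvan, Teng and Tzamos [4] proved that optimal pricing of ordered items is strongly NP-hard and gave an approximation scheme. Chen, Huh and Kandasamy [5] learn such prices online for finitely many types. These works maximize revenue. They do not have to collect an exact sum or guarantee a release date.

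Our sampling analysis uses Dudley's chaining method [6]. The surplus recipient in Theorem 1 is a known device [7].

## 3 Model Description

There is a set $N$ of $n$ agents and one bug, with cost $1$ and life cycle $[0,1]$. Agent $i$'s type is a continuous non-decreasing function $w_i:[0,1]\to[0,h]$ with $w_i(0)=0$, where $h\le1$ is known. Write $v_i=w_i(1)$. If she receives the bug at time $t_i$ and pays $p_i$, her utility is $v_i-w_i(t_i)-p_i$. The model of [11] is the case $w_i(t)=v_it$.

We impose the three constraints of [11].

- **Strategy-proofness:** a truthful report maximizes expected utility, whatever the others report.
- **Individual rationality:** a truthful agent's expected utility is nonnegative.
- **Ex post budget balance:** in every realization, either the bug is sold and $\sum_ip_i=1$, or it is not sold and $t_i=1$, $p_i=0$ for all $i$.

Expectations are over the mechanism's coins only. The objective is **Max-Delay**, $\max_it_i$.

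**Definition 1.** A *tariff* $\pi$ is a finite set of options $(t,p)\in[0,1]\times[0,\infty)$ whose latest date, the *deadline*, is offered at price $0$. Type $w$ chooses an option minimizing $w(t)+p$, breaking ties toward the highest price. Her payment is denoted $r(w,\pi)$. For $A\subseteq N$, let

$$\mathrm{Rev}_A(\pi)=\sum_{i\in A}r(w_i,\pi),\qquad R_A(T)=\sup\{\mathrm{Rev}_A(\pi):\pi\text{ has deadline at most }T\}.$$

Let $\tau_\lambda(A)$ be the first $T$ with $R_A(T)\ge\lambda$, or $\infty$ if there is none. Lemma 1 shows that $R_A$ is continuous.

Let $F(A)=\max_k kv_{(k)}$, where $v_{(k)}$ is the $k$-th largest value in $A$, with ties broken by index. This is the best flat-fee revenue. We often use three immediate facts:

- $r(w,\pi)\le w(T)$ if the deadline is at most $T$.
- $F(A)\le R_A(1)$.
- Deleting agent $i$ lowers $F$ and $R(T)$ by at most $v_i\le h$.

**Definition 2.** The *optimal deadline at cost $\lambda$* is $D_\lambda=\tau_\lambda(N)$ if $F(N)\ge\lambda$, and $D_\lambda=1$ otherwise.

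## 4 Prior-Free Settings

Serial cost sharing (CS) at cost $\mu$ finds the largest $k$ with $kv_{(k)}\ge\mu$. The top $k$ agents pay $\mu/k$ each and receive the bug at time $0$. Everyone else waits until time $1$. CS is strategy-proof, and it succeeds exactly when $F\ge\mu$. The mechanisms of [11] run CS on a shorter interval. With general delay costs, this is not enough.

**Example 1.** Let $ka=0.45$ and let $T$ be tiny. There are $k$ agents who lose $2a$ during $[0,T/2]$, and $k$ agents who lose $a$ during $[T/2,T]$. Further agents lose only after time $1/2$, and they make $F(N)\ge2$. A single price raises at most $0.9$ with any deadline up to $1/2$. The tariff $\{(0,2a),(T/2,a),(T,0)\}$ raises $1.35$ with deadline $T$.

### 4.1 Sampling a tariff

Write $e^{-u}\pi$ for $\pi$ with all prices multiplied by $e^{-u}$. Let $g(w,\pi,u)=e^ur(w,e^{-u}\pi)$ be the undiscounted price of the option chosen under this discount.

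**Lemma 1.**

(a) $g(w,\pi,u)$ is a non-decreasing, right-continuous step function of $u\ge0$.

(b) Let $w$ be at most $a$ at the deadlines of $\pi$ and $\pi'$. Suppose every option of price at most $3a$ in either tariff has a counterpart in the other whose price and delay cost are each at most $\gamma$ higher. Then $r(w,\pi')\le g(w,\pi,u)+8\gamma/u$ for $0<u\le1$.

(c) $R_A$ is continuous.

*Proof.* For (a), adding the optimality inequalities for two discounts gives monotonicity. The tie-breaking rule gives right-continuity.

For (b), let $(t,p)\in\pi$ be chosen under the discount, and let $(t',p')$ be chosen in $\pi'$. Both prices are at most $3a$, so

$$w(t)+e^{-u}p\le w(t')+e^{-u}p'+2\gamma,\qquad w(t')+p'\le w(t)+p+2\gamma.$$

Adding gives $(1-e^{-u})(p'-p)\le4\gamma$, and $1-e^{-u}\ge u/2$.

For (c), let $T<T'$ and $\gamma=\max_i(w_i(T')-w_i(T))$. Truncating all dates at $T$ and applying (b) gives $R_A(T)\le R_A(T')\le e^uR_A(T)+8n\gamma/u$. Let $T'-T\to0$ and then $u\to0$. ∎

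The next lemma says that a tariff that is nearly optimal on a random half works for everyone after a small discount.

**Lemma 2.** There are absolute constants $C_0,c>0$ with the following property. Suppose $R_N(T)\le1$, all $w_i(T)\le\eta\le1$, and

$$C_0\sqrt\eta\,\ln^2(2/\eta)\le\varepsilon\le1/50.\tag{1}$$

Put each agent in $H$ independently with probability $1/2$. With probability at least $1-2e^{-c\varepsilon^2/\eta}$, every tariff $\pi$ with deadline at most $T$ satisfies

$$\mathrm{Rev}_H(\pi)\ge(1-\varepsilon)/2\quad\Longrightarrow\quad \mathrm{Rev}_N(e^{-\varepsilon}\pi)\ge1-5\varepsilon.$$

*Proof.* All tariffs in this proof have deadline at most $T$. For $K\ge1$, call $\pi$ *$K$-stable* if

$$\sum_i\big(g(w_i,\pi,u)-r(w_i,\pi)\big)\le Ku\qquad\text{for all }0<u\le1.$$

Each summand is nonnegative. Let $Z_K$ be the supremum of $|2\mathrm{Rev}_H(\pi)-\mathrm{Rev}_N(\pi)|$ over $K$-stable tariffs. The expression inside is a sum of the payments with independent random signs.

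*Step 1: covering the stable tariffs.* For $a=\eta,\eta/2,\eta/4,\dots$, consider the class $A=\{i:a/2<w_i(T)\le a\}$. Agents outside all classes pay nothing. The tariff $\{(0,a/2),(T,0)\}$ shows that $|A|\le2/a$. Put $L=\lceil\log_2(2/a)\rceil$.

Fix $0\le k\le L$ and $\gamma=a2^{-k}$. For $j=0,\dots,3\cdot2^k$, let $t_j$ be the earliest date that $\pi$ offers at price at most $j\gamma$. The *signature* of $\pi$ is the array $(\lfloor w_i(t_j)/\gamma\rfloor)_{i\in A,j}$. Since the $w_i$ are monotone, there are at most $(1+|A|2^k)^{3\cdot2^k+1}=\exp(O(2^kL))$ signatures. Two tariffs with the same signature satisfy the hypothesis of Lemma 1(b) for every $i\in A$.

Let $\pi,\pi'$ be $K$-stable with the same signature, and put $d_i=(r(w_i,\pi')-r(w_i,\pi))_+$ for $i\in A$. For $s\ge16\gamma$, apply Lemma 1(b) with $u=16\gamma/s$. If $d_i>s$, it gives $d_i\le2(g(w_i,\pi,u)-r(w_i,\pi))$. Hence $\sum_id_i\mathbf 1[d_i>s]\le32K\gamma/s$. Also $\sum_i d_i\le1$. Therefore

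$$\sum_{i\in A}d_i^2=\int_0^a\sum_{i\in A}d_i\mathbf 1[d_i>s]\,ds\le32K\gamma(k+1).$$

By symmetry, the two payment vectors on $A$ have squared distance at most $64Ka2^{-k}(k+1)$.

*Step 2: chaining.* Choose one $K$-stable representative of each signature that has one, at each level. For a $K$-stable $\pi$, let $z$ be its payment vector on $A$, and let $z_k$ be that of its level-$k$ representative. Write

$$z=z_0+\sum_{k=1}^L(z_k-z_{k-1})+(z-z_L).$$

For $m$ vectors of norm at most $\rho$, the expected maximum absolute signed sum is at most $\rho\sqrt{2\ln 2m}$ [2]. We have $\|z_0\|^2\le a$. The $k$-th difference has squared norm $O(Ka2^{-k}L)$ and takes $\exp(O(2^kL))$ values. So each of these terms contributes $O(\sqrt{Ka}\,L)$. The last term contributes at most $\sqrt{|A|}\,\|z-z_L\|=O(\sqrt{KaL})$. Summing over levels and classes gives

$$\mathbb E Z_K=O\big(\sqrt{K\eta}\,\ln^2(2/\eta)\big)\le\sqrt K\,\varepsilon/60,$$

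once $C_0$ is large.

A convex $\rho$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $s$ with probability at most $e^{-s^2/(2\rho^2)}$ [2, Theorem 6.10]. As a function of the indicators of $H$, $Z_K$ is convex and $2\sqrt\eta$-Lipschitz. Take $s=\sqrt K\varepsilon/60$ and a union bound over $K=1,2,4,\dots$. Since $Z_K$ is non-decreasing in $K$, with the stated probability we have

$$Z_K\le\sqrt K\,\varepsilon/21\qquad\text{for every real }K\ge1.\tag{2}$$

*Step 3: reaching a stable tariff by discounting.* Assume (2) and $\mathrm{Rev}_H(\pi)\ge(1-\varepsilon)/2$. Put $G(u)=\sum_ig(w_i,\pi,u)$, so that $G(u)\le e^u$.

Suppose $G(u_0)\ge1-\Delta$, where $u_0\le\varepsilon$ and $4\varepsilon\le\Delta\le1$. Let $\kappa=3\Delta^2/\varepsilon^2\ge48$. Let $u_1$ maximize $G(u)-\kappa e^u$ over $u\ge u_0$; it exists by Lemma 1(a). Comparing with $u_0$ gives

$$(\kappa-1)(e^{u_1}-e^{u_0})\le e^{u_0}-1+\Delta\le3\Delta/2,$$

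so $u_1-u_0\le\varepsilon^2/\Delta$. Comparing with $u_1+u$ gives $e^{-u_1}(G(u_1+u)-G(u_1))\le\kappa(e^u-1)\le2\kappa u$ for $u\le1$. Thus $e^{-u_1}\pi$ is $2\kappa$-stable. By Lemma 1(a), it raises at least $e^{-u_1}(1-\varepsilon)/2$ from $H$. Now (2) yields

$$G(u_1)\ge1-\varepsilon-e^{u_1}\sqrt{2\kappa}\,\varepsilon/21\ge1-\Delta/2.$$

Start with $u_0=0$ and $\Delta=1$, and repeat until $\Delta<4\varepsilon$. The steps $\varepsilon^2/\Delta$ sum to at most $\varepsilon/2$, so $u_0\le\varepsilon$ throughout. Hence $G(\varepsilon)\ge1-4\varepsilon$, and $\mathrm{Rev}_N(e^{-\varepsilon}\pi)=e^{-\varepsilon}G(\varepsilon)\ge1-5\varepsilon$. ∎

Decrease $c$ and increase $C_0$ so that $c\le1/128$ and (1) implies both $\eta\le\varepsilon^2$ and $6e^{-c\varepsilon^2/\eta}\le\varepsilon$.

Rank the agents by the first time their cost reaches $1/n$ (infinity if it never does), breaking ties by index. Agents ranked earlier are *more urgent*. Let $A^\circ$ be $A$ without its two most urgent members (empty if $|A|\le2$). The reason for removing them will appear in Section 4.3.

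> **Sampled Tariffs (ST), with parameters $\Lambda,\varepsilon$**
>
> Strategy-proofness: Yes. Individual rationality: Yes. Ex post budget balance: No.
>
> - Split the agents into two halves by independent fair coins.
> - For each half $H$, let $T_H=\tau_{\Lambda(1-\varepsilon/2)/2}(H^\circ)$. If $T_H=\infty$, let $\pi_H=\{(0,0)\}$. Otherwise choose a tariff with deadline at most $T_H$ that raises at least $\Lambda(1-\varepsilon)/2$ from $H^\circ$, by a fixed rule that uses only the reports of $H^\circ$. Multiply its prices by $e^{-\varepsilon}$ to get $\pi_H$.
> - Assign $\pi_H$ to every agent $i\notin H$. Set $o_i=1$ if its deadline is at most $\tau_\Lambda((N\setminus i)^\circ)$, and $o_i=0$ otherwise.
> - If $o_i=1$, agent $i$ chooses from her assigned tariff. Otherwise she gets the bug at time $0$ for free.

No agent's offer depends on her own report.

**Lemma 3.** Suppose $h\le\eta\Lambda$, $\eta\le1$, (1) holds, and $R_N(1)\ge\Lambda$. With probability at least $1-6e^{-c\varepsilon^2/\eta}$, each $\pi_H$ has deadline at most $\tau_\Lambda(N)$ and raises at least $\Lambda(1/2-5\varepsilon)+2h$ from the opposite half. In that event every $o_i=1$.

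*Proof.* Let $T=\tau_\Lambda(N)$, so that $R_N(T)=\Lambda$. Fix a tariff with deadline at most $T$ and revenue at least $\Lambda(1-\varepsilon/8)$. Its squared payments sum to at most $h\Lambda$. By Hoeffding's inequality, it raises at least $\Lambda(1-\varepsilon/4)/2$ from $H$, except with probability $e^{-\varepsilon^2/(128\eta)}$. Since $2h\le\Lambda\varepsilon/8$, we then have $T_H\le T$.

Apply Lemma 2 with money divided by $\Lambda$. On its event, $\mathrm{Rev}_N(\pi_H)\ge\Lambda(1-5\varepsilon)$. By the definition of $T_H$ and continuity, $\mathrm{Rev}_H(\pi_H)\le\Lambda(1-\varepsilon/2)/2+2h$. Subtract, and take a union bound over both halves. Finally, deleting agents cannot make $\tau_\Lambda$ earlier, so every $o_i=1$. ∎

### 4.2 Balancing the budget with a rebate

If one agent may receive money, ST is easy to repair. Let $\eta=\min(h,h_0)$ and $\varepsilon=C_0\sqrt\eta\ln^2(2/\eta)$, where the constant $h_0$ is small enough to ensure $\varepsilon\le1/50$. Let $\Lambda=\max(1+20\varepsilon,h/\eta)$ and $N'=N\setminus\{n\}$.

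> **Sampled Tariffs with Rebate (STR)**
>
> Strategy-proofness: Yes. Individual rationality: Yes. Ex post budget balance: Yes. Nonnegative payments: No.
>
> - For $i\in N'$, let $\omega_i$ be $(F(N'\setminus i)-\Lambda)/(\varepsilon\Lambda)$, truncated to $[0,1]$.
> - With probability $\omega_i$, agent $i$ gets her outcome in ST on $N'$. Otherwise she gets her outcome in CS on $N'$ at cost $\Lambda$. In every realization she is charged her expected payment.
> - The bug is sold exactly when $F(N')\ge\Lambda$. Agent $n$ then receives it at time $0$, together with the surplus.

**Theorem 1.** For all $h\le1$ and all $n$, STR satisfies the three constraints. Its Max-Delay is always at most $D_\lambda$, where $\lambda=\Lambda(1+\varepsilon)+4h=1+O(\sqrt h\ln^2(2/h))$.

*Proof.* Each $i\in N'$ faces a mixture of truthful, individually rational rules, with weights she cannot affect. Agent $n$'s report is ignored.

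If $F(N')<\Lambda$, all $\omega_i$ vanish and CS fails. Otherwise Lemma 3 applies, and the $\omega_i$ differ by at most $h/(\varepsilon\Lambda)\le\varepsilon$. The revenue is then at least

$$(\min_i\omega_i)\Lambda(1-11\varepsilon)+(1-\max_i\omega_i)\Lambda\ge\Lambda(1-12\varepsilon)\ge1,$$

so the surplus is nonnegative.

If $F(N)\ge\lambda$, every $\omega_i=1$. Agent $i$ then waits at most $\tau_\Lambda((N'\setminus i)^\circ)\le\tau_{\Lambda+4h}(N)\le D_\lambda$. ∎

### 4.3 Balancing the budget without a rebate

STR overcharges the members and pays an arbitrary bystander, which the model of [10] forbids. To avoid this, we need to know which payment rules can be made truthful by choosing release times.

**Definition 3.** A *menu of weight $m$* is a compact set of pairs $(\xi,p)$, where $p\ge0$ and $\xi$ is a nonnegative measure of mass at most $m$ on a fixed finite set of dates. Type $w$ minimizes $\int w\,d\xi+p$. A function $p(w)$ is *chargeable with weight $m$* if, in some such menu, every type $w$ has an optimal entry of price $p(w)$.

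If $m\le1$, we complete $\xi$ to a lottery by putting the missing mass at time $0$. This implements $p$ truthfully. It is individually rational if the zero type pays $0$, because that type's entry costs any type at most $w(1)$.

**Lemma 4.**

(a) Nonnegative constants are chargeable with weight $0$. A finite nonnegative combination of chargeable functions is chargeable, with the same combination of weights and no new dates.

(b) *(Vouchers.)* Let $\psi:[0,h]\to[0,\infty)$ be convex and non-decreasing, with $\psi(0)=0$ and slope at most $m$. Then $\psi(r(w,\pi))$ is chargeable with weight $m$, using only dates of $\pi$.

(c) *(Paying by waiting.)* Let $p\le\bar p$ be chargeable with weight $m$, and let $z>0$. Let $I(w)\in\{0,1\}$ equal $1$ when $w(T)>z$ and $0$ when $w(T)<z$. Then $I(w)p(w)$ is chargeable with weight $m+\bar p/z$. The only new date is $T$.

*Proof.* For (a), take Minkowski combinations of the menus.

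For (b), $r$ takes finitely many values. On these, $\psi$ is a finite nonnegative combination of functions $(r-\rho)_+$ with $\rho\ge0$, and the coefficients sum to at most $m$. So it suffices to charge $(r-\rho)_+$ with weight $1$.

Offer every lottery over the options of $\pi$, at price $(\mathbb Ep-\rho)_+$. Its total cost to the agent is at least $\mathbb E[w(t)+p]-\rho$, with equality when $\mathbb Ep\ge\rho$. If $r(w,\pi)\ge\rho$, her original option is therefore optimal. If $r(w,\pi)<\rho$, any lottery with $\mathbb Ep>\rho$ can be mixed with her original option until $\mathbb Ep=\rho$, without raising her cost. So some optimal entry is free.

For (c), delete all entries priced above $\bar p$. For each remaining entry $(\xi,p)$, add a free twin whose measure is $\xi$ plus mass $p/z$ at date $T$. If $I(w)=1$, then $w(T)\ge z$, so each entry is at least as good as its twin and the old optimum remains optimal. If $I(w)=0$, then $w(T)\le z$, so some twin is optimal. ∎

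For the rest of this section, assume

$$C\sqrt h\,\big(\ln^2(2/h)+\sqrt{\ln n}\big)\le\varepsilon\le1/50\tag{3}$$

for a large absolute constant $C$. In particular, $h(1+\ln n)/\varepsilon^2$ is as small a constant as we wish. We may assume $nh\ge1$, since otherwise $F<1$ on every profile and we never sell. Set

$$\Lambda=1+15\varepsilon,\qquad\delta=h/n,\qquad B=(1-\delta)/2,\qquad f(r)=r+12r^2,$$

$$M(X)=\begin{cases}(1+\varepsilon)/2,&X\le1/2,\\ (1+\varepsilon)/2+(X-1/2)^2/(2\varepsilon),&1/2\le X\le1/2+\varepsilon,\\ X,&X\ge1/2+\varepsilon.\end{cases}$$

Thus $M\ge\max(X,1/2)$, $0\le M'\le1$, and $0\le M''\le1/\varepsilon$ away from the two breakpoints. On $[0,h]$ we have $f\le2h$ and $f'\le1+24h\le\sqrt2$.

Dividing bills by their total makes an agent's payment concave in her own bill, whereas Lemma 4(b) needs convexity. The quadratic term in $f$ compensates. For continuously differentiable, piecewise smooth $\phi$,

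$$\phi'\ge0\text{ and }\phi''\ge-12\phi'\text{ on }[0,2h]\quad\Longrightarrow\quad\phi\circ f\text{ is convex on }[0,h],\tag{4}$$

because $(\phi\circ f)''\ge\phi'\cdot(24-12f'^2)\ge0$.

> **Balanced tariff payments $P_i$**
>
> - For each split in ST, let $y_i=f(r_i)$. Here $r_i$ is what agent $i$ would pay under her assigned tariff, whether or not $o_i=1$.
> - Let $H(i)$ be the half containing $i$. Her *base payment* is the following average over splits:
> $$b_i=\mathbb E\left[\frac{B\,o_i\,y_i}{M\big(\sum_{j\in H(i)}y_j\big)}\right].$$
> - The two most urgent agents are the *leaders*. A split is *good* if every $o_j=1$ and, in each half, the $y_j$ of the non-leaders sum to at least $1/2+\varepsilon$. Otherwise it is *bad*.
> - Let $\chi_i=1$ if the split is bad and some $j\in H(i)$ has $o_j=1$. Otherwise let $\chi_i=0$.
> - A non-leader pays $P_i=b_i$. A leader $i$, with fellow leader $i'$, pays $P_i=b_i+\sigma_i$, where
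> $$\sigma_i=\tfrac12\Big(1-\sum_jb_j\Big)+\mathbb E[\chi_iy_i-\chi_{i'}y_{i'}].$$

By construction, $\sum_iP_i=1$.

**Claim 1.** Fix the reports of $N\setminus i$, with $R_{N\setminus i}(1)\ge\Lambda$. As a function of $w_i$, the payment $P_i$ lies in $[0,3h]$, vanishes at the zero type, and is chargeable with weight $1-\varepsilon/2$. Each date used is at most $\tau_\Lambda(A)$ for some set $A$ that omits at most three agents, including $i$.

*Proof.* *Bad splits are rare.* We have $\Lambda(1/2-5\varepsilon)\ge1/2+\varepsilon$. By Lemma 3 with $\eta=h$, a split is bad with probability at most $6e^{-c\varepsilon^2/h}\le\delta$, whatever $i$ reports.

*The base payment.* Fix a split. Agent $i$ cannot affect her assigned tariff, $o_i$, or $X=\sum_{j\in H(i)\setminus i}y_j$. For $\phi(y)=y/M(X+y)$ and $0\le y\le2h$,

$$\phi'=\frac{M-yM'}{M^2}\in\Big[\frac1{2M},\frac1M\Big],\qquad \phi''=-\frac{yM''}{M^2}-\frac{2M'(M-yM')}{M^3}\ge-\frac3{M^2}\ge-12\phi'.$$

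By (4) and Lemma 4(a,b), $b_i$ is chargeable with weight $(1+24h)/(1+\varepsilon)$. Also $0\le b_i\le2h$. Only tariffs with $o_i=1$ are used.

*Becoming a leader.* At time $\tau_\Lambda(N\setminus i)$, the other agents' costs sum to at least $\Lambda>1+h$. So at least two of them have reached $1/n$. Let $T_0\le\tau_\Lambda(N\setminus i)$ be the time at which the second one does. Agent $i$ is a leader if $w_i(T_0)>1/n$, and she is not a leader if $w_i(T_0)<1/n$.

*The leader's surcharge.* Consider the reports that make $i$ a leader. If there are none, then $P_i=b_i$ and we are done. For every $A$, the set $A^\circ$ excludes $i$ and is the same for all these reports. Hence they all produce the same fellow leader, tariffs, indicators $o_j$ and $\chi_j$, bad splits, and values $y_j$ for $j\ne i$.

Freeze these data, and use the formula for $\sigma_i$ to define it for all $w_i$. Whatever the values $y_i\in[0,2h]$ are, each half contributes exactly $B$ in a good split, and between $0$ and $B$ in a bad split. Thus $1-\sum_jb_j\in[\delta,2\delta]$, and

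$$0\le\delta/2-2h\delta\le\sigma_i\le2\delta.$$

Only splits with $\chi_i=1$ make $\sigma_i$ depend on $w_i$. In such a split, her half contributes

$$U(y_i)=\frac{B(Y+o_iy_i)}{M(X+y_i)}\qquad\text{for some fixed }0\le Y\le X.$$

Since $Y+o_iy_i\le M$, differentiation gives $|U'|\le B/M\le1$ and $U''\le2B/M^2\le4$. Her report enters $\sigma_i$ through $\phi(y)=y-U(y)/2$, which satisfies $1/2\le\phi'\le3/2$ and $\phi''\ge-2$. By (4), $\phi\circ f-\phi(0)$ is convex and increasing, with slope at most $3$. So $\sigma_i$ is a nonnegative constant plus a function that is chargeable with weight $3\delta$.

Every tariff used here has $o_j=1$ for some $j\in H(i)$. Its deadline is therefore at most $\tau_\Lambda((N\setminus j)^\circ)$, computed with the frozen set.

By Lemma 4(c) with $z=1/n$, the function $\mathbf 1[i\text{ is a leader}]\,\sigma_i$ is chargeable with weight $3\delta+2\delta n\le5h$. The total weight is at most $(1+24h)/(1+\varepsilon)+5h\le1-\varepsilon/2$. Finally, the zero type has $b_i=0$ and is not a leader. ∎

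### 4.4 Deciding whether to buy

The payments $P_i$ give away free time, so they are safe only when no single agent can prevent the purchase. We move to them gradually from flat cost shares. Set

$$J=\lceil\varepsilon/h\rceil,\qquad J'=\lceil\varepsilon n\rceil,\qquad\mu_j=1+\varepsilon+jh\quad(0\le j\le J).$$

> **Cost Sharing with Balanced Tariffs (CSBT)**
>
> Strategy-proofness: Yes. Individual rationality: Yes. Ex post budget balance: Yes. Nonnegative payments: Yes.
>
> - If $F(N)<\mu_0$, the bug is not sold.
> - Otherwise, for $j=1,\dots,J$, take the *smallest* $k$ with $kv_{(k)}\ge\mu_j$. If there is none, take the *largest* $k$ with $kv_{(k)}\ge\mu_0$. Let $a_i^j=1/k$ for the top $k$ agents, and $a_i^j=0$ for the rest.
> - Let $\omega$ be the fraction of $l\in\{1,\dots,J'\}$ with $F(N)\ge\Lambda+h+l/n$.
> - Agent $i$ pays
> $$p_i=\omega P_i+(1-\omega)\frac1J\sum_{j=1}^Ja_i^j.$$
> - Her release time is drawn from the menu constructed in the proof below.

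**Theorem 2.** Under (3), CSBT is strategy-proof, individually rational and ex post budget balanced. Its payments are deterministic and nonnegative. On every profile and in every realization, its Max-Delay is at most $D_{1+17\varepsilon}$.

*Proof.* When the bug is sold, $\sum_ip_i=1$. Fix $i$ and the other reports, and write $F_{-i}=F(N\setminus i)$. Let $K$ be the largest $k$ such that $k-1$ other agents have value at least $\mu_0/k$. Agent $i$ belongs to the CS coalition at cost $\mu_0$ exactly when $v_i\ge\mu_0/K$, and its size is then $K$.

*The pivotal case.* Suppose $F_{-i}<\mu_0$. Then $F(N)<\mu_1$ for every report, and the bug is sold exactly when $v_i\ge\mu_0/K$. In that event $i$ pays $1/K$. Give her time $0$ with probability $1/\mu_0$, and time $1$ otherwise. Her utility is $v_i/\mu_0-1/K$ if the bug is sold and $0$ if it is not. This is truthful and individually rational.

From now on assume $F_{-i}\ge\mu_0$, so that the bug is sold whatever $i$ reports. We show that $p_i$ is chargeable with weight at most $1$. Let $\omega_0$ be the value of $\omega$ at $v_i=0$.

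*The flat part is monotone.* Suppose $a_i^j>0$, and raise $v_i$. We claim that $\omega$ stays fixed and $a_i^j$ does not decrease. Note that $\mu_j+h<\Lambda$.

- Suppose $F(N)<\mu_j$ initially. Then $\omega$ stays $0$. Her share stays $1/K$ unless a coalition reaches $\mu_j$. Such a coalition contains her and has at most $K$ members.
- Otherwise she is among the top $k$ agents, where $k$ is least with $kv_{(k)}\ge\mu_j$. The terms $lv_{(l)}$ with $l>k$ do not change. For $2\le l\le k$, the new $v_{(l)}$ is at most the old $v_{(l-1)}$. So all terms with $l\le k$ stay below $\mu_j+h$, and $\omega$ is unchanged. She remains in the top $k$, and any smaller coalition that now reaches $\mu_j$ contains her.

Hence $(1-\omega)a_i^j$ is a non-decreasing step function of $v_i$ that vanishes near $0$. Extend such a function $a(v)$ as a constant beyond $h$. By Lemma 4(a,c), a jump of size $s$ at $z$ needs weight $s/z$. So $a$ is chargeable with weight $\int_0^\infty a(v)v^{-2}\,dv$.

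*The weight of the flat part.* A share $1/k$ requires $v_i\ge\mu_0/k$. If all sizes at which $i$ can have a positive share lie in $[\alpha_j,\beta_j]$, then

$$a_i^j(v)\le\mathbf 1[v\ge\mu_0/\beta_j]\min(v/\mu_0,1/\alpha_j),\qquad \int_0^\infty\frac{a_i^j(v)}{v^2}\,dv\le\frac{1+\ln(\beta_j/\alpha_j)}{\mu_0}.$$

When $F_{-i}\ge\mu_j$, let $\kappa_j$ be the least size of a coalition of the other agents that raises $\mu_j$ by a flat fee. There are three cases.

- If $F_{-i}\ge\mu_j$, we may take $[\alpha_j,\beta_j]=[\kappa_{j-1},\kappa_j]$. The lower bound holds because removing $i$ from her coalition loses at most $h$.
- If $F_{-i}<\mu_{j-1}$, we may take $[K,K]$.
- At most one index remains, and for it we take $[1,n]$.

The logarithms in the first case telescope, so all the logarithms sum to at most $2\ln n$. The flat part therefore needs weight at most

$$(1-\omega_0)\frac{1+2h\ln n/\varepsilon}{1+\varepsilon}\le(1-\omega_0)(1-\varepsilon/2).$$

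*The weight of the tariff part.* If $F_{-i}<\Lambda$, then $\omega=0$ for every report. Otherwise Claim 1 applies. Write

$$\omega=\omega_0+\frac1{J'}\sum_{l=1}^{L}\mathbf 1[v_i\ge z_l],\qquad z_1\le\dots\le z_L\le h.$$

Since $F(N)\le F_{-i}+v_i$, we have $z_l\ge(l-1)/n$ and $L\le2hn\le n$. Since $F(N)\le\max(F_{-i},nv_i)$, we also have $z_l\ge1/n$. By Lemma 4(a,c), $\omega P_i$ is chargeable with weight at most

$$\Big(\omega_0+\frac{L}{J'}\Big)\Big(1-\frac\varepsilon2\Big)+\frac{3h}{J'}\sum_l\frac1{z_l}\le\omega_0\Big(1-\frac\varepsilon2\Big)+\frac{2h+3h(2+\ln n)}{\varepsilon}.$$

By (3), the two parts together have weight at most $1$. Both are nonnegative and vanish at the zero type. This proves strategy-proofness and individual rationality.

*The delay.* Let $\lambda=1+17\varepsilon$. If $F(N)<\lambda$, there is nothing to prove. Otherwise $F_{-i}\ge\lambda-h\ge\Lambda+h+J'/n$. Then $\omega=1$ for every report of $i$, and her menu is the one from Claim 1. All its dates are at most $\tau_{\Lambda+3h}(N)\le D_\lambda$. ∎

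**Corollary 1.** Assume (3) and let $\lambda=1+17\varepsilon$. On profiles of convex costs with $F(N)\ge\lambda$, the Max-Delay of CSBT is at most $\lambda D_1$. On every profile of linear costs, it is at most $\lambda$ times the optimal deadline $\min(1,1/F(N))$ of [11].

*Proof.* Multiply all dates and prices of a tariff by $\lambda$. For $t<t'$, convexity gives $w(\lambda t')-w(\lambda t)\ge\lambda(w(t')-w(t))$, so nobody switches to a cheaper option. Thus $R_N(\lambda T)\ge\lambda R_N(T)$ whenever $\lambda T\le1$, which gives the first statement. For linear costs, $R_N(T)\ge TF(N)$, so $D_\lambda\le\min(1,\lambda/F(N))$. ∎

## 5 Settings with Prior Distributions

We now use priors to prove lower bounds, and to compare CSBT with mechanisms that know the distribution. The lower bounds allow negative payments.

Call a mechanism *$\lambda$-bounded* if it satisfies the three constraints and, for some finite $\alpha$, has $\max_i\mathbb E t_i\le\alpha D_\lambda$ on every profile.

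**Lemma 5.** Let $\lambda\le2$. Suppose that for every $T\in(0,1/2)$ there are $n_0$ agents with independent, finitely supported types such that:

1. every strategy-proof, individually rational mechanism collects at most $1-\beta$ from them in expectation, whatever any other agents report;
2. with probability at least $1-\delta$, some tariff with deadline at most $T$ raises $\lambda$ from them.

If $n\ge n_0+\lceil8/h\rceil$ and $\beta>10(\delta+e^{-1/h})$, then no mechanism is $\lambda$-bounded.

*Proof.* Add $\lceil8/h\rceil$ independent *late* agents. Each has the zero type with probability $1/2$, and otherwise loses $h$ during $[1/2,1]$. All remaining agents have the zero type. By Hoeffding's inequality, $F(N)\ge2$ except with probability $e^{-1/h}$.

Put $\delta'=\delta+e^{-1/h}+2\alpha T$. In a $\lambda$-bounded mechanism, Markov's inequality gives $\Pr[t_i>1/2]\le\delta'$ for every $i$. So the bug is sold with probability at least $1-\delta'$.

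A zero type pays at most $0$ in expectation. A nonzero late agent can imitate the zero type. Her expected payment is therefore at most $h\Pr[t_i>1/2\mid w_i=0]\le2h\delta'$. So the late agents pay at most $9\delta'$ in total expectation. Budget balance gives $1-\delta'\le1-\beta+9\delta'$, which is false for small $T$. ∎

**Theorem 3.** Let $h$ be sufficiently small and $n\ge18/h$.

(a) No mechanism is $\lambda$-bounded for $\lambda\le1+\sqrt h/150$.

(b) If the tariffs in the definition of $D_\lambda$ may also offer lotteries over dates up to the deadline, then no mechanism is $\lambda$-bounded for $\lambda\le1.1$.

*Proof.* Consider an agent with type $v\rho(t)$, where $\rho$ is fixed and $\rho(1)=1$. Suppose $v=v_H$ with probability $q$, and $v=v_L=qv_H$ otherwise. Let $x_H,x_L$ be her values of $\mathbb E[1-\rho(t_i)]$, and let $p_H,p_L$ be her expected payments. The constraints give $p_L\le v_Lx_L$ and $p_H\le p_L+v_H(x_H-x_L)$. Hence she pays at most $v_Lx_H\le v_L$ in expectation.

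(a) Let $k=\lceil2/\sqrt h\rceil$ and $q=1-1/k$. Take $k$ blocks of $k$ agents. An agent in block $j$ incurs her whole loss during $[(j-1)T/k,jT/k]$. That loss is $aq^{j-1}$ with probability $q$, and $aq^j$ otherwise. Choose $a$ so that

$$S:=ka\sum_{j=1}^kq^j=1-\frac1{100k}.$$

Since $q^k\ge1/4$, we have $a\le4/k^2\le h$. Condition 1 of Lemma 5 holds with $\beta=1/(100k)$.

After seeing the types, price date $(j-1)T/k$ at the least value in block $j$, and make date $T$ free. These prices are non-increasing in $j$, so each agent pays at least her block's price. The revenue is at least $S$, plus $a/4$ for every block whose members are all high.

A block is all high with probability $q^k\ge1/4$. So there are at least $k/8$ such blocks, except with probability $e^{-k/32}$. As $S\le k^2a$, the revenue is then at least

$$S\Big(1+\frac1{32k}\Big)\ge1+\frac1{50k}\ge1+\frac{\sqrt h}{150}.$$

Lemma 5 applies when $h$ is small.

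(b) Let $n_0=\lceil2/h\rceil$ and $a=0.9/n_0$. Divide $[0,T]$ into $2n_0$ intervals. Agent $i$ incurs half of her loss in interval $i$ and half in interval $2n_0+1-i$. Her total loss is $a$ or $2a$, with equal probabilities. Condition 1 holds with $\beta=0.1$.

Offer time $0$ at price $7a/4$, and time $T$ for free. For each low agent, also offer a fair lottery between the starts of her two intervals, at price $3a/4$. This lottery preserves $3/4$ of her value and exactly $1/2$ of the value of each of the other $n_0-1$ agents. So low agents pay $3a/4$ and high agents pay $7a/4$.

The revenue has mean $1.125$, and it is at least $1.1$ except with probability $e^{-\Omega(1/h)}$. The proof of Lemma 5 applies unchanged. ∎

The benchmark also bounds what a deterministic mechanism can do with knowledge of the prior.

**Claim 2.** Assume (3) and let $\lambda=1+17\varepsilon$. Let types be i.i.d. with finite support, where the zero type has probability $q>0$. Suppose some deterministic, strategy-proof, individually rational mechanism has Max-Delay at most $T$ except with probability $\delta$, and has expected revenue at least $\lambda+\varepsilon+nh\delta/q$. Then the probability that $F(N)\ge\lambda$ and CSBT has Max-Delay above $T$ is at most $e^{-\varepsilon^2/(3h)}$.

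*Proof.* Fix $i$ and the other types, and let $(t_0,p_0)$ be the outcome of the zero type. Then $p_0\le0$, and $p_0$ is the lowest price available to $i$. The event $t_0>T$ has probability at most $\delta/q$, and she never pays more than $h$.

If $t_0\le T$, take her outcomes over the support, subtract $p_0$ from all prices, and discard dates after $t_0$. The result is a tariff under which each type pays at least as much as before. Averaging over $i$ and the other types, some fixed tariff with deadline at most $T$ has expected total revenue at least $\lambda+\varepsilon$. By the Chernoff bound, it raises $\lambda$ except with probability $e^{-\varepsilon^2/(3h)}$. Now apply Theorem 2. ∎

## 6 Conclusions and Future Work

We have removed the linearity assumption from cost sharing with release delay, while keeping exact budget balance and nonnegative payments. For small $h$ and $18/h\le n\le\exp(\ln^4(2/h))$, the margin $\lambda-1$ needed to meet $D_\lambda$ lies between $\Omega(\sqrt h)$ and $O(\sqrt h\ln^2(2/h))$.

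Several questions remain. We have not closed this logarithmic gap, and we do not know whether the dependence on $n$ in Theorem 2 is necessary without rebates. Our delay guarantee applies when a flat fee could raise $\lambda$ over the life cycle, so it says nothing about bugs that only a multi-date tariff could fund. We have not studied the sum of delays. Finally, our mechanisms average over all splits and optimize over tariffs, and a polynomial-time version would need further ideas.
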